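# When Less Is Not Enough: The Limits of Nyström Computational Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudi, Camoriano and Rosasco proposed to use the number of Nyström centers as a regularization parameter, but their bounds also keep a Tikhonov penalty. We determine when uniform subsampling can regularize on its own, for the Gaussian kernel with Gaussian inputs in any dimension. The answer depends on the order of two explicit thresholds. In one order, unpenalized Nyström least squares attains the minimax rate in a window of subsampling levels. In the other, every number of centers loses a power of the sample size, and the remaining exponent can be arbitrarily close to zero. At unit bandwidth, input variances 1.06 and 1 already cause a loss. The proof shows that, at fixed bandwidth, the span of the random centers approaches a weighted polynomial space that does not depend on the input distribution.

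## 1 Introduction

Nyström methods reduce the cost of kernel learning by restricting the solution to the span of $m$ kernel functions, centered at a subsample of the $n$ inputs [2]. Following fixed design analyses [3, 4], Rudi, Camoriano and Rosasco [1] proved that this restriction preserves the optimal rates of kernel regularized least squares. They also proposed *computational regularization*, in which $m$ controls both cost and statistical accuracy.

In their theory the penalty is still present, tied to the subsampling level by $\lambda=(\log m)/m$. Their experiments with the Gaussian kernel suggest more: penalties as small as $10^{-12}$ or $10^{-15}$ work well once $m$ is reduced. This paper asks whether the theory can be improved to that point. Can the penalty be removed, with $m$ as the only regularization parameter?

Later analyses replace the penalty by early stopping [5] or by general spectral filters [6, 8], and cover rougher targets [7, 8]. They all keep a regularizer besides subsampling. For $m=n$, overfitting of the unpenalized Gaussian kernel has been studied under a universality ansatz [9], but this does not address the best choice of $m$. The stability theory of least squares in a fixed subspace [10] gives sufficient conditions only, and the Nyström subspace is random.

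Our main contribution is a sharp criterion for the Gaussian kernel with Gaussian inputs. Subsampling alone attains the minimax rate $(\log n)^d/n$ when the inputs are close enough to isotropic. Beyond an explicit amount of anisotropy it loses a power of $n$, even if an oracle chooses $m$. The same lower bound holds for all sufficiently small polynomial penalties.

The main tool is a description of the Nyström subspace. It is related to the *flat limit* of radial basis functions [12, 13], where the centers are fixed and the bandwidth diverges. Here the bandwidth is fixed and the number of random centers grows. In one dimension, Gaussian interpolation at fixed bandwidth was connected to polynomials in [11, 14]. Our stability estimates use classical ideas from weighted potential theory [15].

Section 2 gives the setting and Section 3 the main results. Section 4 describes the error along the subsampling path. All proofs are in the appendices.

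## 2 Supervised learning with unpenalized Nyström least squares

We observe independent pairs $(x_i,y_i)_{i=1}^n$, with $x_i\sim\rho_X$ and $y_i=f_*(x_i)+\epsilon_i$. Write
$$\|f\|_\rho^2=\int f^2\,d\rho_X,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n f(x_i)^2 .$$
The excess risk of $f$ is $\|f-f_*\|_\rho^2$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, and let $K_x=K(x,\cdot)$. Set $\mathcal H_m=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$, and let $P_m$ be the orthogonal projection of $\mathcal H$ onto it. By exchangeability this is the *plain Nyström* scheme of [1]. The spaces are nested, as in the incremental algorithm of that paper. The estimator is
$$\hat f_{\lambda,m}=\operatorname*{argmin}_{f\in\mathcal H_m}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2 .\tag{1}$$
We allow $\lambda=0$. In the model below the minimizer is still almost surely unique, because the kernel is strictly positive definite and the centers are training points.

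## 3 Theoretical analysis

Our first assumption fixes the model.

**Assumption 1.** The kernel is $K(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$. The inputs have law $N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\tau_1^2\ge\dots\ge\tau_d^2>0$. The noise is $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs.

Any other bandwidth reduces to this one by rescaling. The second assumption is the source condition of [1]. It involves the covariance operator $C$, defined by $\langle f,Cg\rangle_{\mathcal H}=\int fg\,d\rho_X$.

**Assumption 2.** For given $s\ge0$ and $R>0$, we have $\|C^{-s}f_*\|_{\mathcal H}\le R$.

The eigenvalues of $C$ are products of $d$ geometric sequences (Appendix C). The capacity condition of [1] therefore holds with every positive exponent. With a suitable penalty, Theorem 1 of [1] gives excess risk $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

No estimator improves on the order $(\log n)^d/n$. Indeed, the class contains an $L^2$ ball of radius $n^{-1/4}$ in a space of dimension of order $(\log n)^d$, so the standard Fano bound applies [16].

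**Definition 1 (Level and thresholds).** A sequence $m=m_n$ has *level* $\alpha$ if $(d!\,m)^{1/d}/\log n\to\alpha$. Let $b\in(0,1)$ solve $b+1/b=2+\tau_1^{-2}$, and set
$$q=\frac{b^2+b^{2s+1}}{1+b^{2s+3}},\qquad L=\frac1{\log(1/q)},\qquad U=\tau_d^2+\frac12 .$$

Below, "with high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, with all other parameters fixed.

### 3.1 Main results

**Theorem 1.** *Under Assumption 1, fix $s\ge0$, $R>0$ and $\varepsilon>0$.*

1. *Suppose $L<U$, and let $m$ have level in $(L,U)$. For every $f_*$ satisfying Assumption 2, w.h.p.*
$$\|\hat f_{0,m}-f_*\|_\rho^2\le(1+\varepsilon)\frac{\sigma^2m}{n}=O\Big(\frac{(\log n)^d}{n}\Big).$$

2. *Suppose $L>U$. Then*
$$\theta:=\min_{t\ge0}\frac{1+U\sinh t}{1+Lt}<1 .$$
*There are a constant $a>0$ and a Gaussian function $f_*$, independent of $n$ and satisfying Assumption 2, with the following property. For any deterministic penalties $\lambda_{m,n}\in[0,n^{-a}]$, w.h.p.*
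$$\min_{1\le m\le n}\|\hat f_{\lambda_{m,n},m}-f_*\|_\rho^2\ \ge\ n^{-\theta-\varepsilon}.$$

The criterion is simplest for $s=0$, where $L=1/\log(1+\tau_1^{-2})$. This is the logarithmic mean of $\tau_1^2$ and $\tau_1^2+1$, while $U$ is the arithmetic mean of $\tau_d^2$ and $\tau_d^2+1$. The logarithmic mean of two distinct numbers is smaller than their arithmetic mean, and $L$ decreases with $s$. Hence part 1 always applies to isotropic inputs, and in particular when $d=1$. The margin is small: if $s=0$ and $\tau_d^2=1$, part 2 applies as soon as $\tau_1^2>1/(e^{2/3}-1)\approx1.055$.

The lower bound holds along the whole path at once, so it covers cross-validation and every other data-driven choice of $m$. Additional smoothness does not prevent it. For every $s$ we have $q>b^2$, and so
$$L>\frac1{4\operatorname{arcsinh}(1/(2\tau_1))}\ge\frac{\tau_1}2 .$$
With $\tau_d$ fixed and $\tau_1\to\infty$, the exponent $\theta$ therefore tends to zero uniformly in $s$. On the same problems, the penalized estimator has exponent arbitrarily close to one. Thus Theorem 1 of [1] cannot be extended to $\lambda=0$, whatever rule is used for $m$.

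These statements are asymptotic and concern the exact minimizer (1). They do not cover clipped predictions or a thresholded pseudoinverse, each of which adds a second form of regularization.

### 3.2 Proof sketch and a computational regularization perspective

Let $\mathcal P_k$ be the space of polynomials of total degree at most $k$, and define
$$\mathcal G_k=\{p(x)e^{-|x|^2/2}:p\in\mathcal P_k\}\subset\mathcal H .$$
Let $Q_k$ be the orthogonal projection of $\mathcal H$ onto $\mathcal G_k$. The first step places $\mathcal H_m$ between two of these spaces, up to a superexponentially small error.

**Theorem 2.** *Let $K$ be the kernel of Assumption 1. Let the centers be i.i.d. with any density bounded by $c_0e^{-|x|^2/c_0}$ for some $c_0>0$. Put $k_m=(d!\,m)^{1/d}$. For each $\varepsilon\in(0,1)$ there is $c>0$ such that, with probability tending to one as $m\to\infty$,*
$$\|(I-P_m)Q_{(1-\varepsilon)k_m}\|+\|(I-Q_{(1+\varepsilon)k_m})P_m\|\le e^{-ck_m\log k_m}.$$

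Dependence on the data is usually regarded as the advantage of Nyström features [18]. Theorem 2 shows that, for this kernel, uniform sampling loses that dependence to first order. It reproduces the data-independent Taylor features of [17], and gives every direction the same degree.

It remains to study least squares in $\mathcal G_k$ with $k\approx\alpha\log n$. The worst-case squared approximation error is $q^{k+o(k)}=n^{-\alpha/L+o(1)}$. It is governed by the direction of *largest* variance, and falls below $1/n$ when $\alpha>L$.

Stability requires the functions in $\mathcal G_k$ to have their $L^2$ mass inside the region covered by the data. This fails first in the direction of *smallest* variance, when $\alpha>U$. One parameter must therefore satisfy constraints from two different directions, and for $L>U$ they are incompatible.

## 4 The subsampling path and examples

The amplification of the noise is described by
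$$w(\alpha)=\sup_{t\ge0}\,(\alpha t-U\sinh t).$$
This function vanishes for $\alpha\le U$. For $\alpha>U$ it equals $\alpha\operatorname{arccosh}(\alpha/U)-\sqrt{\alpha^2-U^2}$.

**Theorem 3.** *Under Assumption 1, let $m$ have level $\alpha\in(0,\infty)$, and let $\varepsilon>0$. For every $f_*$ satisfying Assumption 2, w.h.p.*
$$n^{w(\alpha)-1-\varepsilon}\ \le\ \|\hat f_{0,m}-f_*\|_\rho^2\ \le\ n^{w(\alpha)-\min(1,\alpha/L)+\varepsilon}.$$
*For some Gaussian function $f_*$ satisfying Assumption 2, the error is also at least $n^{-\alpha/L-\varepsilon}$ w.h.p. If instead $m/(\log n)^d\to\infty$ and $m\le n$, the error exceeds every fixed power of $n$ w.h.p.*

This determines the worst-case exponent at every level outside the interval $U<\alpha<L$. In particular, the window in Theorem 1 cannot be widened. For standard normal inputs on the line and $s=0$, the optimal rate is attained between about $1.443\log n$ and $1.5\log n$ centers. Any level outside the closed window loses a power of $n$.

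When $L>U$, we do not determine the best exponent exactly. It lies between $U/L$ and $\theta$, both of order $1/L$ for fixed $U$. If $U\cosh(1/L)\le L$, choosing $\alpha=U\cosh(1/L)$ improves the first value to $U\sinh(1/L)$. The table evaluates these formulas for $s=0$ and $\tau_d^2=1$.

| $\tau_1^2$ | $L$ | $U$ | Worst-case error with the best $m$ |
|---|---|---|---|
| 1 | 1.443 | 1.5 | of order $(\log n)^d/n$ |
| 2 | 2.466 | 1.5 | between $n^{-0.79}$ and $n^{-0.62}$ |
| 10 | 10.49 | 1.5 | between $n^{-0.24}$ and $n^{-0.14}$ |
| 100 | 100.5 | 1.5 | between $n^{-0.027}$ and $n^{-0.014}$ |

On the boundary $L=U$, Theorem 3 gives $n^{-1+o(1)}$ and leaves the subpolynomial factor open.

## A Preliminary definitions

After a rotation, $\Sigma$ is diagonal. We write $\varphi$ for the density of $\rho_X$ and $x^{(i)}$ for the coordinates of $x$. Let $D_k=\binom{k+d}{d}=\dim\mathcal P_k$. For a polynomial $p$, let $\|p\|$ be the Euclidean norm of its monomial coefficients. For a space of functions $V$, define
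$$\Lambda(V)=\sup_{0\ne g\in V}\frac{\|g\|_\rho^2}{\|g\|_n^2}.$$

The functions $e_\beta(x)=x^\beta e^{-|x|^2/2}/\sqrt{\beta!}$ form an orthonormal basis of $\mathcal H$ [19]. We have $\|f\|_\infty\le\|f\|_{\mathcal H}$, and for integer $k$,
$$\|(I-Q_k)K_x\|_{\mathcal H}^2=e^{-|x|^2}\sum_{j>k}\frac{|x|^{2j}}{j!}\le\frac{|x|^{2k}}{k!}.\tag{2}$$

For $\omega>0$, the Hermite functions
$$\psi_j^\omega(x)=\Big(\frac\omega\pi\Big)^{1/4}\frac{\mathrm{He}_j(\sqrt{2\omega}\,x)}{\sqrt{j!}}\,e^{-\omega x^2/2},\qquad \mathrm{He}_j(u)=\sum_{l\le j/2}\frac{(-1)^lj!\,u^{j-2l}}{2^l\,l!\,(j-2l)!},$$
form an orthonormal basis of $L^2(\mathbb R)$. Put $\omega_i=1+1/(2\tau_i^2)$. The functions
$$g_\beta=\varphi^{-1/2}\prod_i\psi^{\omega_i}_{\beta_i}(x^{(i)})$$
form an orthonormal basis of $L^2(\rho_X)$, and those with $|\beta|\le k$ span $\mathcal G_k$.

Expand $g_\beta$ in the basis of $\mathcal H$. Up to a constant, $\|g_\beta\|_{\mathcal H}^2$ is a product of $d$ sums of the form
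$$\sum_l\frac{j!\,(2\omega)^{j-2l}}{4^l\,l!^2\,(j-2l)!}\le(2\omega+1)^j,$$
where the inequality follows from the multinomial theorem. Consequently,
$$\|g\|_{\mathcal H}\le e^{O(k)}\|g\|_\rho\qquad(g\in\mathcal G_k,\ k\ge1).\tag{3}$$

## B Probabilistic inequalities

In the first two lemmas, $m=D_k$, the centers are as in Theorem 2, and $k\to\infty$. For $S\subset\{1,\dots,m\}$, let $V_a(S)=(x_j^\beta)_{j\in S,\,|\beta|\le a}$. Define
$$\Gamma(a)=2da\log\frac{k\log k}{a},\qquad\Gamma(0)=0 .$$
For large $k$, the function $\Gamma$ is increasing on $[0,k]$, and $(\log k)^{2a}\le e^{\Gamma(a)}$ there.

**Lemma 1 (Random Vandermonde matrices).** *With probability tending to one, $\max_j|x_j|\le\log k$ and the following holds. For all $0\le a\le k$, all $S$ with $|S|=D_a$, and all $1\le j\le D_a$, the $j$-th smallest singular value of $V_a(S)$ is at least $\exp(-2\Gamma(a)D_a/j)$.*

*Proof.* The bound on the centers follows from a union bound. The case $a=0$ is trivial, so let $a\ge1$ and $0\ne p\in\mathcal P_a$. Sum Proposition 3 over the shells $[-r,r]^d\setminus(-r+1,r-1)^d$, using the Gaussian bound on the density. This gives
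$$\mathbb P\big(|p(x)|\le\delta^a\|p\|\big)\le c_1\delta\qquad(\delta>0),$$
with $c_1$ independent of $a$ and $p$. Hence $\mathbb E\,(|p(x)|/\|p\|)^{-1/(2a)}\le c_2:=1+c_1$.

Fix $S$. The number $|\det V_a(S)|$ is the product of the distances from each row to the span of the preceding rows. The distance for row $j$ is at least $|p(x_j)|$, where the coefficients of $p$ form a unit vector orthogonal to those rows. Successive conditioning and Markov's inequality give
$$\mathbb P\big(|\det V_a(S)|\le\delta^{2aD_a}\big)\le(c_2\delta)^{D_a}.$$

Take $\delta=(a/(k\log k))^d$. Since $D_k/D_a\le(k/a)^d$, there are at most $(e(k/a)^d)^{D_a}$ sets $S$. The total failure probability is at most $\sum_{a\ge1}(ec_2/\log^dk)^{D_a}$, which tends to zero.

On the remaining event, $|\det V_a(S)|\ge e^{-D_a\Gamma(a)}$. Since $D_a\le(d+1)^a$, we also have $\|V_a(S)\|\le D_a(\log k)^a\le e^{\Gamma(a)}$. If $s_j$ is the $j$-th smallest singular value, then $|\det V_a(S)|\le s_j^je^{D_a\Gamma(a)}$, and the claim follows. ∎

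Lemma 1 gives little control on the smallest singular values. The next lemma obtains it by changing the degree slightly. We write $A_k$ for a factor $e^{O(k\log\log k)}$ that may change from line to line.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and let $\ell=\lfloor\varepsilon k/3\rfloor$. On the event of Lemma 1:*

*(a) every $p\in\mathcal P_{k-\ell}$ satisfies $\|p\|\le A_k\max_j|p(x_j)|$;*

*(b) every $\mu\in\mathbb R^m$ satisfies $\|\mu\|_\infty\le A_k\max_{|\beta|\le k+\ell}\big|\sum_j\mu_jx_j^\beta\big|$.*

*Proof.* (a) Let $p\ne0$. The space $p\,\mathcal P_\ell\subset\mathcal P_k$ has dimension $D_\ell$, and $D_k/D_\ell=O(1)$. By Lemma 1 with $a=k$ and $j=D_\ell$, there is a nonzero $u\in\mathcal P_\ell$ such that
$$\|pu\|\le A_k\Big(\sum_jp(x_j)^2u(x_j)^2\Big)^{1/2}\le A_k\|u\|\max_j|p(x_j)| .$$
By Proposition 3, for a small fixed $\delta$ some point of $[-1,1]^d$ satisfies both $|p|\ge\delta^k\|p\|$ and $|u|\ge\delta^k\|u\|$. Thus $\|pu\|\ge m^{-1/2}\delta^{2k}\|p\|\|u\|$, which proves (a).

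(b) Let $\eta$ be the maximum on the right side. Put $a_0=k$, $a_1=\ell$, and then $a_{i+1}=\lfloor a_i/2\rfloor$, stopping at $a_I=0$. We have $I=O(\log k)$. The numbers $r_i=D_{a_i}$ satisfy $r_i/r_{i+1}=O(1)$ uniformly in $i$.

Let $S_0\supset S_1\supset\cdots$ index the $r_0,r_1,\dots$ largest values of $|\mu_j|$. Set $t_0=0$ and $t_i=\min_{j\in S_i}|\mu_j|$ for $i\ge1$, so that $t_I=\|\mu\|_\infty$. Consider
$$M_i=V_{a_i}(S_i)^\top B_i,\qquad B_i=\operatorname{diag}(\mu_j)_{j\in S_i}\,V_{a_{i+1}}(S_i).$$
Each entry of $M_i$ is a sum $\sum_{j\in S_i}\mu_jx_j^\beta$ with $|\beta|\le a_i+a_{i+1}\le k+\ell$. Restoring the omitted indices gives
$$\|M_i\|\le m\big(\eta+me^{\Gamma(a_i)}t_i\big).$$

For a lower bound, let $j=\lceil r_{i+1}/2\rceil$. Apply Lemma 1 to the square matrix $V_{a_{i+1}}(S_{i+1})$. It gives a subspace of dimension $r_{i+1}-j+1\ge j$ on which
$$|B_iv|\ge t_{i+1}e^{-4\Gamma(a_{i+1})}|v|.$$
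Apply it also to $V_{a_i}(S_i)$. It gives a subspace of codimension $j-1$ on which
$$|V_{a_i}(S_i)^\top v'|\ge e^{-O(\Gamma(a_i))}|v'|.$$
Counting dimensions, some unit vector $v$ in the first subspace has $B_iv$ in the second. Hence $\|M_i\|\ge e^{-O(\Gamma(a_i))}t_{i+1}$.

The two bounds together give
$$\eta+t_{i+1}\le2m^2e^{O(\Gamma(a_i))}(\eta+t_i).$$
Now iterate. We have $I\log m=O(\log^2k)$. Since $a_i\le2^{1-i}k$, we also have $\sum_i\Gamma(a_i)=O(k\log\log k)$. Therefore $t_I\le A_k\eta$. ∎

The remaining lemmas are under Assumption 1.

**Lemma 3 (Stability).** *Let $k/\log n\to\alpha\in(0,\infty)$ and $\varepsilon>0$. W.h.p.,*
$$n^{w(\alpha)-\varepsilon}\le\Lambda(\mathcal G_k)\le n^{w(\alpha)+\varepsilon}.$$
*If $\alpha<U$, then $\Lambda(\mathcal G_k)\le1+\varepsilon$ w.h.p.*

*Proof.* **The region covered by the data.** Fix $\delta\in(0,1/2]$ and define
$$E_0=\{x:x^\top\Sigma^{-1}x\le2(1-\delta)\log n\},\qquad E_t=\cosh(t/2)\,E_0 .$$
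Choose $t_0>0$ with $(1-\delta)\cosh^2(t_0/2)=1-\delta/2$. Let $F$ be the union of the cubes in a grid of side $1/\log n$ that meet $E_{t_0}$.

On each such cube, $\varphi$ and $e^{-|x|^2}$ vary by a factor $1+o(1)$. For $p\in\mathcal P_k$, the maximum of $p^2$ on a cube is at most $(k+1)^{2d}$ times its mean, by expansion in Legendre polynomials. Thus
$$\sup_Fg^2\varphi\le n^{o(1)}\int_Fg^2\varphi\qquad(g\in\mathcal G_k).\tag{4}$$
On $F$ we have $\varphi\ge n^{-1+\delta/2-o(1)}$. Proposition 5 therefore applies to the functions $g1_F$ with $M=n^{1-\delta/2+o(1)}$. It shows that w.h.p.
$$(1-\delta)\int_Fg^2\varphi\le\|g\|_n^2\qquad\text{for all }g\in\mathcal G_k.\tag{5}$$

**Growth outside this region.** Let $x_0\in\partial E_0$. Along the line $r\mapsto rx_0$ we can write $g^2\varphi=P(r)^2e^{-2hr^2}$, where $\deg P\le k$ and
$$2h=|x_0|^2+(1-\delta)\log n\ge2(1-\delta)U\log n .$$
The function
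$$\Phi(\zeta)=\zeta^{-k}e^{-h(1+\zeta^{-2})/2}P\big((\zeta+\zeta^{-1})/2\big)$$
is analytic on $|\zeta|\ge1$, including infinity. At $\zeta=e^{i\vartheta}$ its modulus is $|P(\cos\vartheta)|e^{-h\cos^2\vartheta}$. The maximum principle at $\zeta=e^{t/2}$ yields
$$\sup_{\partial E_t}g^2\varphi\le e^{kt-(1-\delta)U\log n\,\sinh t}\,\sup_{E_0}g^2\varphi .\tag{6}$$

The volume of $E_t$ is $n^{o(1)}\cosh^d(t/2)$. Integrating (6) and using (4) and (5), we obtain
$$\Lambda(\mathcal G_k)\le\frac1{1-\delta}\Big(1+n^{o(1)}\int_{t_0}^\infty e^{(k+d)t-(1-\delta)U\log n\,\sinh t}\,dt\Big).$$
If $\alpha<(1-\delta)U$, the integral is at most a negative power of $n$. In general it is at most $\sup_{t\ge0}e^{(k+d+1)t-(1-\delta)U\log n\,\sinh t}$. Taking $\delta$ small proves both upper bounds.

**Lower bound.** For $\alpha\le U$, take $g=e_0$ and use the law of large numbers. For $\alpha>U$, put $z=U/\alpha<1$. Let $\mu$ be the law of $\cos\vartheta$, where $\vartheta$ has density $(1-z\cos2\vartheta)/\pi$ on $[0,\pi]$.

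If $r=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, then $r-\cos\vartheta=\frac\zeta2(1-e^{i\vartheta}/\zeta)(1-e^{-i\vartheta}/\zeta)$. Expanding the logarithms gives
$$\int\log|r-r'|\,d\mu(r')=\log|\zeta/2|+\tfrac z2\operatorname{Re}\zeta^{-2}.$$
Define $J(r)=2\int\log|r-r'|\,d\mu(r')-2zr^2$. By the last identity, $J$ equals a constant $J_0$ on $[-1,1]$, and
$$J(\cosh(t/2))=J_0+t-z\sinh t .$$

Let $p_k$ be the monic polynomial with zeros at the $j/k$ quantiles of $\mu$, for $1\le j\le k$. Put $h=U\log n$, so that $h/k\to z$. The empirical distribution of the zeros converges weakly to $\mu$. Hence $k^{-1}\log(p_k(r)^2e^{-2hr^2})\to J(r)$ uniformly on compact subsets of $(1,\infty)$.

The maximum of the same function over $[-1,1]$ has upper limit at most $J_0$. To see this, pass to a convergent subsequence of maximizers, replace $\log$ by $\max(\log,-M)$, and let first $k$ and then $M$ tend to infinity.

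Set $r_n=\tau_d\sqrt{2\log n}$, $B=\{|x^{(d)}|\le r_n\}$ and $g(x)=e^{-|x|^2/2}p_k(x^{(d)}/r_n)$. Then
$$\frac{\|g\|_\rho^2}{\|g1_B\|_\rho^2}=\frac{\int_{\mathbb R}p_k(r)^2e^{-2hr^2}dr}{\int_{-1}^1p_k(r)^2e^{-2hr^2}dr}\ge n^{w(\alpha)-o(1)} .$$
All inputs lie in $B$ with probability $1-O((\log n)^{-1/2})$. By Markov's inequality, $\|g1_B\|_n^2\le\log n\,\|g1_B\|_\rho^2$ w.h.p. The lower bound follows. ∎

The next lemma is needed only for positive penalties.

**Lemma 4.** *For every $c>0$ there is $a'>0$ such that, w.h.p.,*
$$\|f\|_\rho\le n^{a'}\|f\|_n+n^{-c}\|f\|_{\mathcal H}\qquad\text{for all }f\in\mathcal H .$$

*Proof.* Use the preceding notation with $\delta=1/2$. Fix $t$ so large that $\rho_X(\mathbb R^d\setminus E_t)\le n^{-2c-2}$ for large $n$. W.h.p. all inputs lie in $E_t$. On this set, $|x|^2\le M\log n$ for a constant $M$.

Let $\|f\|_{\mathcal H}=1$, $k=\lceil\alpha\log n\rceil$ and $g=Q_kf$. By (2), $|f-g|\le(eM/\alpha)^{k/2}$ on $E_t$. By (4)–(6), $\int_{E_t}g^2\varphi\le n^{o(1)}e^{kt}\|g\|_n^2$. Therefore
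$$\|f\|_\rho\le n^{o(1)}e^{kt/2}\big(\|f\|_n+(eM/\alpha)^{k/2}\big)+n^{-c-1}.$$
Choose the constant $\alpha$ so large that $(e^{1+t}M/\alpha)^{k/2}\le n^{-c-1}$, and take $a'=\alpha t/2+1$. ∎

## C Approximation error

**Lemma 5.** *Uniformly over Assumption 2, $\inf_{g\in\mathcal G_k}\|f_*-g\|_\rho^2\le q^{k+o(k)}$. For each $q'\in(0,q)$ there is a Gaussian function satisfying Assumption 2 for which this infimum is at least $(q')^k$ for all large $k$.*

*Proof.* Let $b_i\in(0,1)$ solve $b_i+1/b_i=2\omega_i$, so that $b_i\le b_1=b$. Put $\nu_i=(1/b_i-b_i)/2$. In coordinate $i$, the kernel $\sqrt{\varphi(x)}K(x,x')\sqrt{\varphi(x')}$ is proportional to
$$\exp\big(-\tfrac14[(\omega_i-1)(x+x')^2+(\omega_i+1)(x-x')^2]\big).$$
This is Mehler's kernel (Proposition 4) with parameters $\omega=\nu_i$ and $z=b_i$. Since the trace is one, we recover the known eigenvalues $\prod_i(1-b_i)b_i^{\beta_i}$ of $C$ [20]. The eigenfunctions, normalized in $L^2(\rho_X)$, are $\varphi^{-1/2}\prod_i\psi^{\nu_i}_{\beta_i}$.

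For $0<\nu\le\omega$, put $\chi=(\omega-\nu)/(\omega+\nu)$. Multiply two Mehler kernels and integrate in the variables $x\pm x'$. For $|z|,|y|<1$ this gives
$$\sum_{j,l\ge0}z^jy^l\langle\psi_j^\omega,\psi_l^\nu\rangle^2=\sqrt{\frac{1-\chi^2}{(1-zy)^2-\chi^2(z-y)^2}} .\tag{7}$$
The denominator vanishes at $z=(1\pm\chi y)/(y\pm\chi)$. For $y\in(0,1)$, the right side is therefore analytic in $|z|<(1+\chi y)/(y+\chi)$.

**Upper bound.** Assumption 2 and the Cauchy–Schwarz inequality give
$$\langle f_*,g_\beta\rangle_\rho^2\le R^2\prod_{i=1}^d\sum_lb_i^{(2s+1)l}\langle\psi^{\omega_i}_{\beta_i},\psi_l^{\nu_i}\rangle^2 .$$
The $i$-th factor is the coefficient of $z^{\beta_i}$ in (7), with $y=b_i^{2s+1}$ and $\chi=b_i^2$. The ratio $(y+\chi)/(1+\chi y)$ increases with $b_i$ and equals $q$ at $b_i=b$. Thus $\langle f_*,g_\beta\rangle_\rho^2=O(\tilde q^{|\beta|})$ for every $\tilde q>q$. Summing over $|\beta|>k$ proves the claim.

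**Lower bound.** Take $0<\xi<b^{2s+1}$ and $\nu'=\nu_1(1-\xi)/(1+\xi)$. Define the Gaussian function
$$f=\varphi^{-1/2}\,\psi_0^{\nu'}(x^{(1)})\prod_{i\ge2}\psi_0^{\nu_i}(x^{(i)}).$$
At $y=0$, the odd coefficients in (7) vanish, and the coefficient of $z^{2j}$ is $\sqrt{1-\chi^2}\binom{2j}{j}4^{-j}\chi^{2j}$.

For the pair $(\nu_1,\nu')$ we have $\chi=\xi$. Since $\sum_j(\xi/b^{2s+1})^{2j}<\infty$, a positive multiple of $f$ satisfies Assumption 2.

For the pair $(\omega_1,\nu')$ we have $\chi=(b^2+\xi)/(1+b^2\xi)$. The components of $f$ along the $g_\beta$ with $\beta_1>k$ are orthogonal to $\mathcal G_k$ and have total squared norm $\chi^{k+o(k)}$. As $\xi\uparrow b^{2s+1}$, this $\chi$ tends to $q$. Choose $\xi$ so that $\chi>q'$. ∎

## D Proofs of the main theorems

*Proof of Theorem 2.* First let $m=D_k$, and work on the event of Lemma 1.

Let $h=\sum_jc_jK_{x_j}$ have unit norm, and put $\mu_j=c_je^{-|x_j|^2/2}$. Then $\sum_j\mu_jx_j^\beta=\sqrt{\beta!}\,\langle h,e_\beta\rangle_{\mathcal H}$. Lemma 2(b) gives $\max_j|c_j|\le A_k\sqrt{(k+\ell)!}$. By (2),
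$$\|(I-Q_{k+2\ell})h\|_{\mathcal H}\le A_k\sqrt{\frac{(k+\ell)!}{(k+2\ell)!}}\le A_kk^{-\ell/2}.$$

Next let $h\perp\mathcal H_m$ have unit norm, and write $Q_{k-\ell}h=pe^{-|x|^2/2}$. Since $h$ vanishes at the centers, (2) gives $|p(x_j)|\le A_k/\sqrt{(k-\ell)!}$. Lemma 2(a) gives the same bound for $\|p\|$. Hence
$$\|Q_{k-2\ell}h\|_{\mathcal H}\le\sqrt{(k-2\ell)!}\,\|p\|\le A_k(k/3)^{-\ell/2}.$$
Taking adjoints, this bounds $\|(I-P_m)Q_{k-2\ell}\|$.

Both estimates are at most $e^{-ck\log k}$ for some $c>0$. For general $m$, choose $k$ with $D_k\le m<D_{k+1}$. Then $k\sim k_m$ and $\mathcal H_{D_k}\subset\mathcal H_m\subset\mathcal H_{D_{k+1}}$. Since $2\ell\le2\varepsilon k/3$, the theorem follows. ∎

**Proposition 1 (Bounds for the Nyström space).** *Let $m$ have level $\alpha\in(0,\infty)$, and let $\varepsilon>0$. Each of the following holds w.h.p.*

1. *The bounds of Lemma 3 hold for $\Lambda(\mathcal H_m)$. Also, $\|h\|_{\mathcal H}\le n^{O(1)}\|h\|_\rho$ for all $h\in\mathcal H_m$.*
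2. *For a given $f_*$ satisfying Assumption 2, some $h\in\mathcal H_m$ has $\|f_*-h\|_\rho^2+\|f_*-h\|_n^2\le n^{-\alpha/L+\varepsilon}$.*
3. *For a suitable fixed Gaussian function $f_*$ satisfying Assumption 2, $\inf_{h\in\mathcal H_m}\|f_*-h\|_\rho^2\ge n^{-\alpha/L-\varepsilon}$.*

*Proof.* Choose $\alpha_-<\alpha<\alpha_+$ close to $\alpha$, and put $k_\pm=\lfloor\alpha_\pm\log n\rfloor$. Pair each $g\in\mathcal G_{k_-}$ with $h=P_mg$. Pair each $h\in\mathcal H_m$ with $g=Q_{k_+}h$. By Theorem 2 and (3), every such pair satisfies
$$\|h\|_{\mathcal H}\le2\|g\|_{\mathcal H}\le n^{O(1)}\|g\|_\rho,\qquad\|g-h\|_\infty\le\eta_n\|g\|_\rho,$$
where $\eta_n$ decays faster than every power of $n$.

By Lemma 3, $\|g\|_\rho\le n^{O(1)}\|g\|_n$ on $\mathcal G_{k_+}$. So $\|h\|_\rho/\|g\|_\rho$ and $\|h\|_n/\|g\|_n$ both tend to one, uniformly over the nonzero pairs. Consequently,
$$(1-o(1))\Lambda(\mathcal G_{k_-})\le\Lambda(\mathcal H_m)\le(1+o(1))\Lambda(\mathcal G_{k_+}).$$
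Part 1 follows from the continuity of $w$.

For part 2, let $g$ be the $L^2(\rho_X)$ projection of $f_*$ onto $\mathcal G_{k_-}$. This function is deterministic, so $\mathbb E\|f_*-g\|_n^2=\|f_*-g\|_\rho^2$. Apply Lemma 5 and Markov's inequality, and take $h=P_mg$.

For part 3, let $h$ be the $L^2(\rho_X)$ projection of $f_*$ onto $\mathcal H_m$. Its partner $g\in\mathcal G_{k_+}$ satisfies $\|f_*-h\|_\rho\ge\|f_*-g\|_\rho-2\eta_n\|f_*\|_\rho$. Apply the lower bound of Lemma 5 with $q'$ close to $q$. ∎

Given the inputs, the estimator is linear in the labels. We write $\hat f_{\lambda,m}=T_{\lambda,m}y$, with $T_{\lambda,m}:\mathbb R^n\to L^2(\rho_X)$.

**Proposition 2 (Error decomposition).** *We have $\|T_{0,m}\|^2=\Lambda(\mathcal H_m)/n$. There is a chi-square variable $Z_m$ with $m$ degrees of freedom such that, for all $h\in\mathcal H_m$,*
$$\|\hat f_{0,m}-f_*\|_\rho\le\|h-f_*\|_\rho+\Lambda(\mathcal H_m)^{1/2}\Big(\|h-f_*\|_n+\sigma\sqrt{Z_m/n}\Big).\tag{8}$$
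*Moreover, for all $\lambda\ge0$ and $u>0$,*
$$\mathbb P\big(\|\hat f_{\lambda,m}-f_*\|_\rho\le u\ \big|\ x_1,\dots,x_n\big)\le\frac u{\sigma\|T_{\lambda,m}\|}.\tag{9}$$

*Proof.* The fitted values of $\hat f_{0,m}$ are the orthogonal projection of $y$ onto the $m$-dimensional space $\{(h(x_i))_i:h\in\mathcal H_m\}$. This gives the formula for $\|T_{0,m}\|$. It also gives $\|\hat f_{0,m}-h\|_n\le\|f_*-h\|_n+\sigma\sqrt{Z_m/n}$, and hence (8).

For (9), project the error onto the leading left singular vector of $T_{\lambda,m}$. Given the inputs, the result is Gaussian with standard deviation $\sigma\|T_{\lambda,m}\|$. Bounding its density proves the claim. ∎

*Proof of Theorem 3.* For the upper bound, insert parts 1 and 2 of Proposition 1 into (8), and note that $Z_m=n^{o(1)}$ w.h.p. The first lower bound follows from part 1 and (9). The second is part 3.

Finally, $\Lambda(\mathcal H_m)$ is nondecreasing in $m$, and $w(\alpha)\to\infty$ as $\alpha\to\infty$. If $m/(\log n)^d\to\infty$, then $\Lambda(\mathcal H_m)$ exceeds every fixed power of $n$ w.h.p. By (9), so does the error. ∎

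*Proof of Theorem 1.* For part 1, use (8) with Proposition 1. Since $\alpha>L$, the approximation terms are $o(n^{-1/2})$ w.h.p. Since $\alpha<U$, the factor $\Lambda(\mathcal H_m)$ is w.h.p. below any fixed number greater than one. Finally, $Z_m/m\to1$ in probability.

For part 2, the ratio defining $\theta$ equals one at $t=0$ and has derivative $U-L<0$ there. So $\theta<1$. At a minimizer $t$ we have $\theta Lt-U\sinh t=1-\theta$, which gives
$$w(\theta L)\ge1-\theta .$$
Let $m_1$ have level $\theta L$. Let $m_2$ have a larger level $\alpha_2$ with $w(\alpha_2)>6$. Choose $f_*$ from Proposition 1(3) at level $\theta L$.

**Few centers.** For $m\le m_1$ the estimator belongs to $\mathcal H_{m_1}$. W.h.p. its error is therefore at least $n^{-\theta-\varepsilon}$ for all these $m$ and all penalties.

**Many centers.** By Proposition 1(1), for some constant $c>0$ there are w.h.p. functions $h_i\in\mathcal H_{m_i}$, $i=1,2$, with
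$$\|h_i\|_\rho=1,\qquad\|h_i\|_n^{-2}=\Lambda(\mathcal H_{m_i}),\qquad\|h_i\|_{\mathcal H}\le n^c .$$
Apply Lemma 4 with $c+1$ in place of $c$, and set $a=2(a'+c+1)$.

For $m\ge m_i$ and $\lambda\le n^{-a}$, let $\tilde h$ solve (1) with the noiseless labels $h_i(x_j)$. If $\lambda=0$, then $\tilde h=h_i$. Otherwise, comparing the objective at $\tilde h$ and at $h_i$ gives
$$\|\tilde h-h_i\|_n\le\sqrt\lambda\,n^c,\qquad\|\tilde h-h_i\|_{\mathcal H}\le2n^c .$$
Lemma 4 then yields $\|\tilde h-h_i\|_\rho\le3/n$. Thus, on an event that depends only on the inputs and holds w.h.p.,
$$\|T_{\lambda,m}\|^2\ge\frac{\Lambda(\mathcal H_{m_i})}{4n}\qquad\text{for all }m\ge m_i\text{ and }0\le\lambda\le n^{-a}.$$

For $m_1\le m\le m_2$, the right side is at least $n^{-\theta-\varepsilon/2}$. By (9), each such $m$ has error below $n^{-\theta-\varepsilon}$ with conditional probability at most $n^{-\varepsilon/4}/\sigma$. There are $O((\log n)^d)$ of these values.

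For $m_2<m\le n$ we have $\|T_{\lambda,m}\|\ge n^2$, so each conditional probability is at most $n^{-2}/\sigma$. A union bound over both ranges completes the proof. ∎

## E Auxiliary results and tail bounds

**Proposition 3 (Small values of polynomials).** *There is $c_d>0$ such that, for all $a,r\ge1$, $\delta>0$ and $0\ne p\in\mathcal P_a$,*
$$\operatorname{vol}\{x\in[-r,r]^d:|p(x)|\le\delta^a\|p\|\}\le c_dr^d\delta .$$

*Proof.* The Brudnyi–Ganzburg inequality [21] states that, for a convex body $V\subset\mathbb R^d$ and a subset $W$ of positive measure,
$$\sup_V|p|\le\Big(\frac{4d\operatorname{vol}V}{\operatorname{vol}W}\Big)^a\sup_W|p| .$$
Bernstein's growth inequality, applied in each variable, bounds $|p|$ on the unit polydisc by $(1+\sqrt2)^{da}\sup_{[-1,1]^d}|p|$. By Parseval's identity, the same quantity bounds $\|p\|$. Take $V=[-r,r]^d$ and let $W$ be the set in the statement. ∎

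**Proposition 4 (Mehler's formula).** *For $\omega>0$ and $-1<z<1$,*
$$\sum_{j\ge0}z^j\psi_j^\omega(x)\psi_j^\omega(x')=\sqrt{\frac\omega{\pi(1-z^2)}}\exp\Big(-\frac\omega4\Big[\frac{1-z}{1+z}(x+x')^2+\frac{1+z}{1-z}(x-x')^2\Big]\Big).$$

**Proposition 5 (Matrix Chernoff bound).** *Let $V$ be a $D$-dimensional space of functions with $\|g\|_\infty^2\le M\|g\|_\rho^2$ for all $g\in V$. For $\delta\in(0,1)$, with probability at least $1-De^{-\delta^2n/(2M)}$, every $g\in V$ satisfies $\|g\|_n^2\ge(1-\delta)\|g\|_\rho^2$.*

This is Theorem 1.1 of [22] applied to the empirical Gram matrix of an orthonormal basis of $V$, as in [10].
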